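\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Negative Weight Does Additive Regression Need?\\ Minimax Rates under Stone's Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive regression function of $p$ variables can be estimated at a one-dimensional rate. A linear estimator that does so must give negative weight to some of the responses. We determine how much is needed, and which rates remain possible with less.

Call an estimator $D$-stable if changing every response by at most $\tau$ changes each fitted value by at most $D\tau$. For linear estimators this is Stone's condition $\sum_i|W_{n,i}(x)|\le D$. We assume fixed $p$, periodic H\"older components of known smoothness $s>1/2$, Gaussian noise, and an unknown design density bounded above and below. For every $D\ge1$ we find the minimax squared $\mathbb L_2$ rate among all $D$-stable estimators, linear or not. It is $n^{-2s/(2s+k)}$ with $k=\lceil 2p/(D+1)\rceil$, unless $s>2$ and $2p/(D+1)$ is an integer. At those thresholds a slower rate appears, which we also determine.

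The same numbers govern unrestricted estimators. If the regression function is within uniform distance $\eta=n^{-s/(2s+d)}$ of the additive class, for a non-integer $d\in(1,p)$, the minimax sup-norm risk is $(2p/\lfloor d\rfloor+o(1))\eta$. For sufficiently smooth models with interactions or unequal smoothness, a finite linear program gives the thresholds and the rates between them.
\end{abstract}

\noindent\textit{Keywords:} additive regression, random design, Stone's theorem, Lebesgue constant, curse of dimensionality, misspecification.

\section{Introduction}

The additive model represents a regression function as $f(x)=\beta_0+f_1(x_1)+\dots+f_p(x_p)$. Its main theoretical attraction is that components of smoothness $s$ allow the squared error $n^{-2s/(2s+1)}$, whereas a general function of $p$ variables allows only $n^{-2s/(2s+p)}$. The gain comes from using observations that are close to $x$ in one coordinate only. The effect of their other coordinates must then be subtracted, which makes the fit more sensitive to the responses.

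The empirical wavelet estimator of Schnaidt Grez and Vidakovic \cite{SV} displays this subtraction explicitly. It can be written as $\sum_iW_{n,i}(x)Y_i$ with
\begin{equation}\label{eq:SV}
W_{n,i}(x)=\frac{\sum_{l=1}^pK_J(X_{il},x_l)-(p-1)}{n\,\hat h_n(X_i)},
\end{equation}
where $K_J$ is the projection kernel of a periodic multiresolution space and $\hat h_n$ estimates the design density. In the remarks that follow their risk bound, these authors compare their weights with the hypotheses of Stone's consistency theorem \cite{Stone77}. One of these is
\begin{equation}\label{eq:stone}
\sum_{i=1}^n|W_{n,i}(x)|\le D\quad\text{for some constant } D\ge1.
\end{equation}
Ordinary local averages have $D=1$. For Haar wavelets, the $\mathbb L_1$ norm of the numerator in \eqref{eq:SV} tends to $2p-1$ as $J\to\infty$. The value of $D$ is irrelevant to Stone's theorem, and we ask how it affects the rate. Is $2p-1$ necessary, and what can be done with a constant between $1$ and $2p-1$?

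We answer this for periodic H\"older components of smoothness $s>1/2$, Gaussian noise and a design density bounded above and below. The best rate improves in jumps, at the values $D=2p/k-1$ for $k=p,\dots,1$. Just above such a value it is the rate of an unstructured problem in dimension $k$ (Proposition~\ref{prop:main}). The lower bounds apply to non-linear estimators as well. The upper bounds are attained by a linear estimator that needs neither an estimate of the design density nor any smoothness of it.

The closest earlier results fall into four groups.
\begin{enumerate}[(i)]
\item \textbf{Unconstrained additive regression.} The one-dimensional rate is due to Stone (1985) \cite{Stone85}. Later developments include marginal integration \cite{LN}, smooth backfitting \cite{MLN}, sharp constants \cite{HKM}, rough nuisance components \cite{Wahl} and growing dimension under unknown dependent designs \cite{FGL}. These results do not constrain $D$.

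\item \textbf{Lower bounds for averaging methods.} Tan, Agarwal and Yu \cite{TAY} showed that an honest decision tree that averages over leaves cannot beat $n^{-2/(2+p)}$ on an additive function with $p$ non-constant $C^1$ components. Their partition may depend on $f$, but the estimator must be a single tree. Proposition~\ref{prop:mono} gives a worst-case bound for every estimator that is monotone in the responses. Neither result contains the other. The saturation of positive operators at smoothness two is classical \cite{DL}.

\item \textbf{Minimal projections and stability.} Jameson and Pinkus (1983) \cite{JP} proved that the smallest norm of a projection of $C([0,1]^2)$ onto the additive functions is $3$. This is the noiseless counterpart of our largest threshold when $p=2$. A trade-off between stability and speed of convergence is known for approximating analytic functions from equispaced samples \cite{PTK}.

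\item \textbf{Approximately correct models.} Sacks and Ylvisaker (1978) \cite{SY} studied linear estimation under bounded departures from a linear model. Lattimore, Szepesv\'ari and Weisz (2020) \cite{LSW} studied the trade-off between the amplification of such departures and the number of queries in linear bandits. Maran and Szepesv\'ari \cite{MS} measure the amplification in random-design linear regression by a Lebesgue constant, and reduce it with additional features. For the additive class, Proposition~\ref{prop:near} gives the exact asymptotic amplification factor over all estimators, between its jumps.
\end{enumerate}
To our knowledge, the dependence of the minimax rate on $D$ has not been determined before.

\subsection{About Stability and Monotonicity}

An estimator is a measurable function $\hat f(x;\mathbf X,y)$ of the evaluation point, the design $\mathbf X=(X_1,\dots,X_n)$ and the vector of responses. We call it \emph{$D$-stable} if
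\begin{equation}\label{eq:stable}
|\hat f(x;\mathbf X,y)-\hat f(x;\mathbf X,y')|\le D\max_i|y_i-y_i'|\quad\text{for all }x,\mathbf X,y,y'.
\end{equation}
For a linear estimator this is \eqref{eq:stone}. If the weights also sum to one, it says that their total negative mass is at most $(D-1)/2$.

We call $\hat f$ \emph{monotone} if it is non-decreasing in each $y_i$. Examples are Nadaraya--Watson estimators with non-negative kernels, nearest neighbour averages, local medians and random forests, provided that bandwidths and splits are chosen without using the responses.

\section{Stable Estimation in Additive Regression Models}

\subsection{The problem and the construction of the estimator}

Fix $p\ge2$, write $[p]=\{1,\dots,p\}$, and identify $\Tor=\mathbb R/\mathbb Z$ with $[0,1)$. We observe
\[
Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,
\]
with $\sigma>0$. For a 1-periodic function $\varphi$, $s>0$ and $r=\lceil s\rceil-1$, put
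\[
\|\varphi\|_{(s)}=\|\varphi\|_\infty+\sup_{u\ne v}\frac{|\varphi^{(r)}(u)-\varphi^{(r)}(v)|}{|u-v|^{s-r}}.
\]
Each derivative of a periodic function has a zero in every period. Hence $\|\varphi^{(j)}\|_\infty\le\|\varphi\|_{(s)}$ for $j\le r$.

It is convenient to allow interactions from the start. Let $\cT$ be a family of subsets of $[p]$ that contains all singletons and is closed under taking subsets. Fix $s_1,\dots,s_p,L>0$. The class $\F$ consists of the functions
\[
f(x)=\sum_{T\in\cT}f_T(x_T),\qquad x_T=(x_l)_{l\in T},
\]
such that $|f_\emptyset|\le L$ and each other $f_T$ is continuous on $\Tor^T$ and has $\|\cdot\|_{(s_l)}\le L$ as a function of $x_l$, for every $l\in T$ and all values of the remaining variables. The \emph{additive class of smoothness $s$} is the case $\cT=\{T:|T|\le1\}$, $s_1=\dots=s_p=s$. Define the cost of a set of coordinates by
\[
\kappa(S)=\sum_{l\in S}1/s_l .
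\]
Our assumptions are as follows.
\begin{enumerate}
\item[(A1)] The $X_i$ are iid with a density $h$ on $\Tor^p$ such that $0<c_h\le h\le M<\infty$.
\item[(A2)] The $\xi_i$ are iid standard normal and independent of the design.
\item[(A3)] $\kappa(T)<2$ for all $T\in\cT$. For the additive class this means $s>1/2$.
\end{enumerate}
The quantity of interest is
\[
R_n(D)=\inf_{\hat f\ D\text{-stable}}\ \sup_{f\in\F}\ \E\|\hat f-f\|_2^2 .
\]
Norms of functions refer to Lebesgue measure. Constants $c,C>0$ do not depend on $n$, and depend on $h$ only through $c_h$ and $M$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$.

For $w\in\mathbb R^n$, define the worst-case conditional bias and root mean squared error by
\[
B_x(w)=\sup_{f\in\F}\Big|\sum_iw_if(X_i)-f(x)\Big|,\qquad \Gamma_x(w)=\big(B_x(w)^2+\sigma^2\|w\|_2^2\big)^{1/2}.
\]
Our estimator is
\begin{equation}\label{eq:est}
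\hat f_D(x)=\sum_i\hat w_i(x)Y_i,\qquad \hat w(x)=\mathop{\mathrm{argmin}}_{\|w\|_1\le D}\Gamma_x(w)^2 .
\end{equation}
The objective is strictly convex in $w$. It is jointly continuous in $(w,x,\mathbf X)$ because $\F$ is bounded and equicontinuous. The minimizer is therefore unique and continuous. The estimator is $D$-stable and does not involve $h$. We write $\hat f_+$ for the monotone estimator obtained by taking $D=1$ and adding the constraint $w\ge0$.

\subsection{Basic property of the estimator}

Without the constraint, \eqref{eq:est} is the classical minimax linear estimator \cite{SY,Donoho}. As in Hirshberg and Wager \cite{HW}, we analyse it by comparison with inverse-density weights, which here are those of \eqref{eq:SV} with the true density and a general numerator.

Let $\rho=\rho_n\in(0,1]$. A function $W=W_n$ on $\Tor^p$ is \emph{$(D,\rho)$-admissible} if, for all large $n$,
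\begin{equation}\label{eq:adm}
\begin{gathered}
\|W\|_1\le D,\qquad \|W\|_2^2\le Cn\rho^2,\qquad \|W\|_\infty\le Cn\rho,\\
\sup_{f\in\F}\sup_x\Big|\int W(u)f(x+u)\,du-f(x)\Big|\le C\rho .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:transfer}
Assume (A1)--(A3), and suppose that a $(D,\rho)$-admissible $W$ exists. Then for every $t\ge2$ and all large $n$,
\[
\sup_x\E\,\Gamma_x(\hat w(x))^t\le C_t\rho^t,\qquad \sup_{f\in\F}\E\|\hat f_D-f\|_2^2\le C\rho^2 .
\]
If $D=1$ and $W\ge0$, the same bounds hold for $\hat f_+$.
\end{proposition}
\noindent Appendix~\ref{app:transfer} contains the proof.

\subsection{$\mathbb L_2$ risk analysis for the additive class}

The next proposition is our main result.

\begin{proposition}\label{prop:main}
Assume (A1) and (A2), and let $\F$ be the additive class of smoothness $s>1/2$. Fix $D\ge1$ and put $k=\lceil 2p/(D+1)\rceil$, so that $1\le k\le p$ and $D\ge 2p/k-1$. Then
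\[
R_n(D)\asymp
\begin{cases}
n^{-\frac{2s}{2s+k}} & \text{if } D>2p/k-1 \text{ or } s\le2,\\[4pt]
n^{-\frac{2s+4/(k+4)}{2s+k+1}} & \text{if } D=2p/k-1,\ k<p \text{ and } s>2,\\[4pt]
n^{-\frac{4}{4+p}} & \text{if } D=1 \text{ and } s>2.
\end{cases}
\]
The estimator $\hat f_D$ attains these rates. The lower bounds hold even if $h$ is known.
\end{proposition}

\begin{proposition}\label{prop:mono}
In the same model, let $s'=\min(s,2)$. The minimax squared $\mathbb L_2$ risk among all monotone estimators is of exact order $n^{-2s'/(2s'+p)}$, and $\hat f_+$ attains this rate.
\end{proposition}
\noindent Both propositions are proved in Appendix~\ref{app:main}.

\subsubsection*{Remarks and comments}
\begin{enumerate}[(i)]
\item The one-dimensional rate is attainable exactly when $D\ge2p-1$ if $s\le2$, and exactly when $D>2p-1$ if $s>2$. At the other end, every $D<(p+1)/(p-1)$ leaves the full dimension $p$ in the exponent.

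\item The value $2p/k-1$ has a simple source. Let $z_l$ be a narrow bump of height one at $x_l$. The additive function $\frac2k\sum_lz_l(u_l)-1$ equals $2p/k-1$ at $x$, but lies in $[-1,1]$ unless more than $k$ coordinates of $u$ are close to those of $x$. An estimator with smaller $D$ must therefore draw information from observations that are close to $x$ in at least $k+1$ coordinates.

\item The second rate lies strictly between those of dimensions $k$ and $k+1$. Exploiting smoothness above two requires some negative weight, and at a threshold the dimension reduction has used all of it. Our construction moves a vanishing fraction of the weight to $(k+1)$-dimensional smoothing, which leaves room for a bias correction.

\item The lower bounds hold for every $s>0$. If $h$ is known, so do the upper bounds, by the remark ending Appendix~\ref{app:transfer}. The $\mathbb L_2$ upper bounds use only the first two moments of the noise.
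\end{enumerate}

\subsection{Interactions and unequal smoothness}

Let $\cQ$ be the span of the monomials $\prod_{l\in T}z_l$, $T\in\cT$. Let $\one_S\in\{0,1\}^p$ be the indicator vector of $S$, and $\one=\one_{[p]}$. For $\kappa\ge0$ define
\begin{align}
\Lambda(\kappa)&=\inf\Big\{\sum_{\kappa(S)\le\kappa}|a_S|:\ \sum_{\kappa(S)\le\kappa}a_SQ(\one_S)=Q(\one)\text{ for all }Q\in\cQ\Big\}\label{eq:primal}\\
&=\sup\big\{Q(\one):\ Q\in\cQ,\ |Q(\one_S)|\le1\text{ whenever }\kappa(S)\le\kappa\big\}.\label{eq:dual}
\end{align}
Here $S$ ranges over all subsets of $[p]$ with the stated cost. The equality is linear programming duality, with $\inf\emptyset=\infty$, and both extrema are attained when finite. The function $\Lambda$ is a non-increasing, right-continuous step function, with $\Lambda(0)=\infty$ and $\Lambda(\kappa([p]))=1$. For $D\ge1$ we can thus define
\[
\kappa_D=\min\{\kappa:\Lambda(\kappa)\le D\}>0 .
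\]

\begin{proposition}\label{prop:general}
Assume (A1)--(A3) and fix $D\ge1$. Then $R_n(D)\ge cn^{-2/(2+\kappa_D)}$ for all large $n$. If $D>\Lambda(\kappa_D)$, or if all $s_l\le2$, then
\[
R_n(D)\asymp n^{-2/(2+\kappa_D)},
\]
and $\hat f_D$ attains this rate.
\end{proposition}

In two natural cases the program reduces to a classical extremal problem.

\begin{proposition}\label{prop:LP}
\begin{enumerate}[(a)]
\item Let $\cT=\{T:|T|\le1\}$ and $\kappa\ge\max_l1/s_l$. Then $\Lambda(\kappa)=2\mathcal B(\kappa)-1$, where
\[
\mathcal B(\kappa)=\min\Big\{\sum_Sb_S:\ b_S\ge0,\ \ b_S=0\text{ if }\kappa(S)>\kappa,\ \ \sum_{S\ni l}b_S\ge1\text{ for all }l\Big\}.
\]
If all $s_l=s$, then $\Lambda(k/s)=2p/k-1$ for $k=1,\dots,p$.
\item Let $\cT=\{T:|T|\le q\}$ and all $s_l=s$. For integers $q\le k\le p$,
\[
\Lambda(k/s)=\max\{P(p):\ \deg P\le q,\ |P(j)|\le1\text{ for }j=0,\dots,k\}\ \ge\ \mathcal C_q(2p/k-1),
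\]
where $\mathcal C_q$ is the Chebyshev polynomial of degree $q$. If $k>q^2$, then also $\Lambda(k/s)\le\mathcal C_q(2p/k-1)/(1-q^2/k)$.
\end{enumerate}
\end{proposition}
\noindent See Appendix~\ref{app:general} for the proofs.

\subsubsection*{Remarks and comments}
\begin{enumerate}[(i)]
\item The number $\mathcal B(\kappa)$ is the fractional bin packing number \cite{GG} of items of sizes $1/s_1,\dots,1/s_p$ and bins of capacity $\kappa$. So $\kappa_D$ is the least capacity at which the items fit fractionally into $(D+1)/2$ bins.
\item In case (b), fix $q$ and $D>1$. Inverting the two bounds shows that the effective dimension $s\kappa_D$ satisfies
\[
\lim_{p\to\infty}\frac{s\kappa_D}{p}=\frac{1}{\cosh^2\big(\mathrm{arccosh}(D)/(2q)\big)} .
\]
The reduction to Chebyshev polynomials follows the method used for approximate inclusion--exclusion \cite{LiN}.
\end{enumerate}

\subsection{Sup-norm risk analysis for nearly additive functions}

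We now drop all restrictions on the estimator and let the model be slightly wrong. Let $\F_\eta$ be the set of continuous functions $m$ on $\Tor^p$ with $\|m-f\|_\infty\le\eta$ for some $f\in\F$. The observations are $Y_i=m(X_i)+\sigma\xi_i$.

\begin{proposition}\label{prop:near}
Assume (A1)--(A3). Let $\kappa<\kappa([p])$ satisfy $\Lambda(\kappa)<\infty$ and differ from every $\kappa(S)$, and put $\eta=n^{-1/(2+\kappa)}$. Then, with the infimum over all estimators,
\[
\inf_{\hat m}\sup_{m\in\F_\eta}\E\|\hat m-m\|_\infty=\big(1+\Lambda(\kappa)+o(1)\big)\,\eta .
\]
In particular, for the additive class of smoothness $s>1/2$ and $\eta=n^{-s/(2s+d)}$ with non-integer $d\in(1,p)$, this risk is $(2p/\lfloor d\rfloor+o(1))\,\eta$.
\end{proposition}
\noindent The proof is given in Appendix~\ref{app:near}.

\subsubsection*{Remarks and comments}
\begin{enumerate}[(i)]
\item For the additive class, suppose that an estimator satisfies
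\[
\E\|\hat m-m\|_\infty\le C_0\inf_{f\in\F}\|m-f\|_\infty+n^{-s/(2s+k)+o(1)}
\]
uniformly over continuous $m$, for an integer $1\le k<p$. Taking $d=k+1/2$ shows that $C_0\ge2p/k$.
\item The functions $m$ in the lower bound have bounded $\|\cdot\|_{(s_l)}$ norm in each variable $x_l$. The effect is therefore not caused by rough departures from the model.
\end{enumerate}

\subsection{Illustration}

The table evaluates Proposition~\ref{prop:main} for $p=6$, the dimension used in the simulations of \cite{SV}. Its last three rows give the exponent $a$ in $R_n(D)\asymp n^{-a}$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc}
Effective dimension $k$ & 6&5&4&3&2&1\\
Threshold $2p/k-1$ & 1&7/5&2&3&5&11\\\hline
$s=2$, at or just above the threshold & 2/5&4/9&1/2&4/7&2/3&4/5\\
$s=3$, at the threshold & 2/5&29/54&13/22&23/35&20/27&17/20\\
$s=3$, just above the threshold & 1/2&6/11&3/5&2/3&3/4&6/7
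\end{tabular}
\end{center}

\subsection{Conclusions and Discussion}

In the additive model studied here, the constant in Stone's condition decides how much of the curse of dimensionality can be removed. Reducing the effective dimension from $p$ to $k$ requires $D\ge2p/k-1$, and any larger $D$ is enough. Non-linear procedures obey the same thresholds.

Several questions are left open. The estimator \eqref{eq:est} uses the smoothness, $L$ and $\sigma$, and we have not considered adaptation. We work with periodic functions, and boundary effects may change the rates at the thresholds. We give no upper bound for an unknown design when (A3) fails. Finally, when some $s_l>2$, we have found the rates exactly at the thresholds only for the additive class with equal smoothness.

\begin{thebibliography}{99}\small
\bibitem{SV} G. A. Schnaidt Grez and B. Vidakovic. Empirical wavelet-based estimation for non-linear additive regression models. arXiv:1803.04558, 2018.
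\bibitem{Stone77} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5:595--620, 1977.
\bibitem{Stone85} C. J. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.} 13:689--705, 1985.
\bibitem{LN} O. Linton and J. P. Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika} 82:93--100, 1995.
\bibitem{MLN} E. Mammen, O. Linton and J. Nielsen. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27:1443--1490, 1999.
\bibitem{HKM} J. Horowitz, J. Klemel\"a and E. Mammen. Optimal estimation in additive regression models. \emph{Bernoulli} 12:271--298, 2006.
\bibitem{Wahl} M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088, 2014.
\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.
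\bibitem{TAY} Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{JP} G. J. O. Jameson and A. Pinkus. Positive and minimal projections in function spaces. \emph{J. Approx. Theory} 37:182--195, 1983.
\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Review} 53:308--318, 2011.
\bibitem{SY} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.} 6:1122--1137, 1978.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{Proc. ICML}, 2020.
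\bibitem{MS} D. Maran and C. Szepesv\'ari. Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.
\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22:238--270, 1994.
\bibitem{HW} D. Hirshberg and S. Wager. Augmented minimax linear estimation. arXiv:1712.00038, 2017.
\bibitem{GG} P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. \emph{Oper. Res.} 9:849--859, 1961.
\bibitem{LiN} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica} 10:349--365, 1990.
\bibitem{Ros} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8:273--303, 1970.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

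\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Fix $x$. Put $\zeta_i=W(X_i-x)/h(X_i)$ and
\[
Z(\varphi)=\frac1n\sum_i\zeta_i\varphi(X_i)-\int W(u-x)\varphi(u)\,du,
\]
which is a centred average. By (A1) and \eqref{eq:adm}, $\E\zeta_1^2\le Cn\rho^2$ and $|\zeta_1|\le Cn\rho$. Hence
\[
(n\E\zeta_1^2)^{t/2}+n\E|\zeta_1|^t\le C_t(n\rho)^t .
\]
By Rosenthal's inequalities \cite{Ros}, a constant multiple of the left side bounds both $\E(\sum_i\zeta_i^2)^{t/2}$ and $\E|nZ(\varphi)|^t$, for any fixed measurable complex $\varphi$ with $|\varphi|\le1$. Thus
\begin{equation}\label{eq:ros}
\E|Z(\varphi)|^t\le C_t\rho^t,\qquad \E\Big(n^{-2}\sum_i\zeta_i^2\Big)^{t/2}\le C_t\rho^t .
\end{equation}

\subsection*{A bound uniform over $\F$}
Fix a non-empty $T\in\cT$. Partition $\mathbb Z^T$ into $\mathcal N_0=\{0\}$ and
\[
\mathcal N_j=\{\nu:\ 2^{j-1}\le\max_{l\in T}|\nu_l|^{s_l}<2^j\},\qquad j\ge1,
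\]
so that $|\mathcal N_j|\le C2^{j\kappa(T)}$. Let $e_\nu(u)=\exp(2\pi\mathrm i\,\nu\cdot u_T)$, and let $c_\nu$ be the Fourier coefficients of $f_T$. Jackson's theorem \cite{DL} gives uniform error at most $CR^{-s_l}$ for approximation in $x_l$ by trigonometric polynomials of degree less than $R$, where $R\ge1$. Using Parseval's identity and integrating over the other variables, we get $\sum_{|\nu_l|\ge R}|c_\nu|^2\le CR^{-2s_l}$. Therefore $\sum_{\nu\in\mathcal N_j}|c_\nu|^2\le C4^{-j}$.

Since $\kappa(T)<2$, the Cauchy--Schwarz inequality shows that the Fourier series converges absolutely, hence uniformly to $f_T$, and that
\[
|Z(f_T)|\le C\sum_{j\ge0}2^{-j}\Big(\sum_{\nu\in\mathcal N_j}|Z(e_\nu)|^2\Big)^{1/2}.
\]
The right side does not depend on $f$. By Minkowski's inequality and \eqref{eq:ros}, its $L^t(\Prob)$ norm is at most $C_t\rho\sum_j2^{-j(1-\kappa(T)/2)}\le C_t'\rho$. Also $|Z(f_\emptyset)|\le L|Z(1)|$. Summing over $T$ gives
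\begin{equation}\label{eq:unif}
\E\sup_{f\in\F}|Z(f)|^t\le C_t\rho^t .
\end{equation}

\subsection*{Feasible weights}
Let $w_i^\circ=\zeta_i/n$ and $Z'=Z(\operatorname{sign}W(\cdot-x))$. Then $\|w^\circ\|_1=\|W\|_1+Z'\le D+|Z'|$. The vector
\[
w=\frac{D}{\max(D,\|w^\circ\|_1)}\,w^\circ
\]
satisfies $\|w\|_1\le D$, $\|w\|_2\le\|w^\circ\|_2$ and $\|w-w^\circ\|_1\le|Z'|$. It is non-negative if $W$ is. Since $\F$ is uniformly bounded,
\[
B_x(w)\le C\rho+\sup_{f\in\F}|Z(f)|+C|Z'| .
\]
Now $\Gamma_x(\hat w(x))\le\Gamma_x(w)$, so \eqref{eq:ros} and \eqref{eq:unif} give the moment bound. The conditional mean squared error at $x$, given the design, is at most $\Gamma_x(\hat w(x))^2$. Taking expectations and integrating over $x$ gives the risk bound. \qed

\subsection*{Remark}
If $h$ is known, the weights $w$ can be used directly. Their risk at a given $f$ involves only $Z(f)$, so \eqref{eq:ros} suffices and (A3) is not needed.

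\section{Construction of admissible kernels}

Let $U$ be the indicator of $I=[-1/2,1/2]$ and $\mu_j=\int u^jU(u)\,du$, so that $\mu_1=0$. For a function $G$ supported in $I$ and $0<H\le1$, put $G_H(u)=H^{-1}G(u/H)$. We also regard functions supported in $I$ as functions on $\Tor$.

Let $r=\lceil\max_ls_l\rceil-1$. Say that $G$ has \emph{order $r$} if it is supported in $I$, has integral one, and has vanishing moments of degrees $1,\dots,r$. For such $G$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\int G(u)\varphi(v+u)\,du-\varphi(v)\Big|\le\|\varphi\|_{(s_l)}\int|u|^{s_l}|G(u)|\,du .
\end{equation}
Let $\pi_0,\dots,\pi_r$ be polynomials on $I$, extended by zero, with $\int u^i\pi_j(u)\,du=1\{i=j\}$ for $0\le i,j\le r$. For $0<a\le1$, the bounded kernel
\begin{equation}\label{eq:K}
K=U_a-\sum_{j=2}^r\mu_ja^j\pi_j
\end{equation}
has order $r$ and $\|K\|_1\le1+Ca^2$. Its $\mathbb L_1$ norm can thus be made arbitrarily close to one. If $r\le1$, we take $K=U$.

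\begin{lemma}\label{lem:kernel}
Suppose that $D>\Lambda(\kappa)$, or that $D=\Lambda(\kappa)$ and all $s_l\le2$. Then a $(D,\rho)$-admissible function exists for $\rho=n^{-1/(2+\kappa)}$.
\end{lemma}
\begin{proof}
Let $(a_S)$ attain \eqref{eq:primal}, and fix $K$ as in \eqref{eq:K} with $\Lambda(\kappa)\|K\|_1^p\le D$. Put $H_l=\rho^{1/s_l}$ and
\[
W(u)=\sum_{\kappa(S)\le\kappa}a_S\prod_{l\in S}K_{H_l}(u_l).
\]
Then $\|W\|_1\le D$ and $\|W\|_\infty\le C\rho^{-\kappa}=Cn\rho^2$. Together with $\|W\|_2^2\le\|W\|_1\|W\|_\infty$, this gives the three norm conditions in \eqref{eq:adm}.

Fix $T\in\cT$ and $u_T$. The polynomial $Q(z)=\prod_{l\in T}\{1+z_l(K_{H_l}(u_l)-1)\}$ belongs to $\cQ$, because $\cT$ is closed under taking subsets. Integrating out the coordinates outside $T$, we obtain
\[
\int W(u)\,du_{[p]\setminus T}=\sum_Sa_SQ(\one_S)=Q(\one)=\prod_{l\in T}K_{H_l}(u_l).
\]
So $W$ acts on $f_T$ as a product kernel. Applying \eqref{eq:taylor} one coordinate at a time bounds the bias by $C\sum_lH_l^{s_l}\le C'\rho$.
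\end{proof}

\begin{lemma}\label{lem:critical}
Let $\F$ be the additive class of smoothness $s>2$, and let $D=2p/k-1$ for an integer $1\le k<p$. Put
\begin{equation}\label{eq:scales}
H=n^{-1/(2s+k+1)},\qquad\gamma=H^{2/(k+4)},\qquad\rho=\gamma H^s .
\end{equation}
Then a $(D,\rho)$-admissible function exists.
\end{lemma}
\begin{proof}
For a univariate $g$ with $\int g=1$ and $1\le j\le p$, define
\[
V_j[g](u)=\frac pj\binom pj^{-1}\sum_{|S|=j}\ \prod_{l\in S}g(u_l)-\Big(\frac pj-1\Big).
\]
A fraction $j/p$ of the sets $S$ contain a given coordinate. Hence every one-dimensional marginal of $V_j[g]$ equals $g$. Moreover,
\begin{equation}\label{eq:Vnorm}
\|V_j[g]\|_1\le\frac pj\big(\|g\|_1^j+1\big)-1 .
\end{equation}

Choose $\delta>0$ with $\frac p{k+1}\{(1+2\delta)^{k+1}+1\}-1\le D$. Choose $K$ as in \eqref{eq:K} with $\|K\|_1\le1+\delta$, and a constant $A\ge1$ with $\sum_{j=2}^r|\mu_j|\|\pi_j\|_1\le A\delta$. Put $\lambda=A\gamma$, which is less than one for large $n$, and
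\[
G=K-\frac{1-\lambda}{\lambda}\sum_{j=2}^r\mu_j\gamma^{j/2}\pi_j .
\]
Then $\int G=1$, $\|G\|_1\le1+2\delta$ and $\|G\|_\infty\le C$. Set
\[
W=(1-\lambda)\,V_k[U_{H\sqrt\gamma}]+\lambda\,V_{k+1}[G_H].
\]
By \eqref{eq:Vnorm}, both kernels in this convex combination have $\mathbb L_1$ norm at most $D$, and hence so does $W$.

Each one-dimensional marginal of $W$ equals $(1-\lambda)U_{H\sqrt\gamma}+\lambda G_H$. Its first moment is zero. For $2\le j\le r$, its two terms have $j$th moments $\pm(1-\lambda)\mu_j\gamma^{j/2}H^j$, which cancel. The marginal thus has order $r$, and \eqref{eq:taylor} bounds the bias by $CH^s(\gamma^{s/2}+\gamma)\le C'\rho$.

Finally, $H=\gamma^{2+k/2}$ and $n=H^{-2s-k-1}$ give
\[
(H\sqrt\gamma)^{-k}=\gamma^2H^{-k-1}=n\rho^2,\qquad \gamma H^{-k-1}=n\rho H^s\le n\rho .
\]
Therefore $\|W\|_2^2\le C\{(H\sqrt\gamma)^{-k}+\gamma^2H^{-k-1}\}\le C'n\rho^2$ and $\|W\|_\infty\le C\{(H\sqrt\gamma)^{-k}+\gamma H^{-k-1}\}\le C'n\rho$.
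\end{proof}

\section{A lower bound for stable and for monotone estimators}\label{app:lower}

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Let $N_1,\dots,N_p$ be positive integers. For $x\in[0,1)^p$ write $N_lx_l=j_l+v_l$, with $j_l$ an integer and $0\le v_l<1$. The set $\mathcal X$ where all $v_l\in[1/4,3/4]$ has measure $2^{-p}$. For $x\in\mathcal X$ and $u\in[0,1)^p$, define $z^x(u)\in[0,1]^p$ by
\[
z^x_l(u)=\chi(N_lu_l-j_l)\,\big\{1-(N_lu_l-j_l-v_l)^2\big\},
\]
and let $S(u)=\{l:z^x_l(u)>0\}$. Then $z^x(x)=\one$. We use three elementary facts.
\begin{enumerate}
\item[(Z1)] The set $\{u:S(u)\supseteq S\}$ has measure at most $\prod_{l\in S}N_l^{-1}$.
\item[(Z2)] For $0<b\le1$, the inequality $z^x_l(u)>1-b$ implies $|u_l-x_l|<\sqrt b/N_l$.
\item[(Z3)] If $Q$ is multilinear, then $Q(z^x(u))$ is a convex combination of the values $Q(\one_S)$, $S\subseteq S(u)$.
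\end{enumerate}

\begin{lemma}\label{lem:lower}
Assume (A1) and (A2). Let $Q\in\cQ$ have coefficients bounded in absolute value by $A_1$. There is $c_0\in(0,1]$, depending only on $A_1$ and $\F$, such that the following hold whenever $0<\tau\le c_0\min_lN_l^{-s_l}$, with $g_x=\tau Q(z^x)$.
\begin{enumerate}[(a)]
\item $g_x\in\F$ for every $x\in\mathcal X$.
\item If $Q(\one)>D$ and $n\|(|g_x|-\tau)_+\|_2^2\le A_2$ for all $x\in\mathcal X$, then $R_n(D)\ge c\tau^2(Q(\one)-D)^2$.
\item If $Q(\one)>0$ and $n\|(g_x)_+\|_2^2\le A_2$ for all $x\in\mathcal X$, then every monotone estimator satisfies $\sup_{f\in\F}\E\|\hat f-f\|_2^2\ge c\tau^2Q(\one)^2$.
\end{enumerate}
The constant $c$ depends only on $A_2$, $p$, $M$ and $\sigma$.
\end{lemma}

\begin{proof}
\emph{A prior.} Consider the dictionary of functions
\[
\psi(u)=\prod_{l\in T}\chi(N_lu_l-j_l)(N_lu_l-j_l)^{i_l},
\]
indexed by $T\in\cT$, $0\le j_l<N_l$ and $i_l\in\{0,1,2\}$ for $l\in T$. Expanding the squares gives $g_x=\tau\sum_\psi\vartheta_\psi(x)\psi$. At most $m_0=6^p$ of the coefficients $\vartheta_\psi(x)$ are non-zero, and each is at most $2^pA_1$ in absolute value.

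Let $\Theta$ be the cube of coefficient vectors with all $|\theta_\psi|\le2^pA_1$, and put $f_\theta=\tau\sum_\psi\theta_\psi\psi$. Different cells have disjoint supports. Hence, as a function of $u_l$, the part of $f_\theta$ indexed by $T\ni l$ has the form $\tau\varphi(N_lu_l)$, where $\varphi$ and each of its derivatives are bounded independently of the $N_l$. Its $\|\cdot\|_{(s_l)}$ norm is at most $C\tau N_l^{s_l}$. So $f_\theta\in\F$ for all $\theta\in\Theta$ if $c_0$ is small. This proves (a).

\emph{A two-point inequality.} Let $\hat f$ be $D$-stable. Fix $x\in\mathcal X$, and write $g=g_x$, $\Delta=\tau(Q(\one)-D)$ and $\mathcal R_x(f)=\E_f(\hat f(x)-f(x))^2$. Let $\bar g$ be $g$ clipped to $[-\tau,\tau]$. For a given $f$, consider the event
\[
E=\{\hat f(x)>f(x)+D\tau+\Delta/2\}.
\]
Generate data from $f$ and from $f+\bar g$ with the same design and noise. By \eqref{eq:stable}, the two estimates differ by at most $D\tau$, whether or not $f+\bar g$ lies in $\F$. Hence
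\[
\Prob_{f+\bar g}(E)\le\Prob_f\big(\hat f(x)-f(x)>\Delta/2\big)\le4\mathcal R_x(f)/\Delta^2 .
\]
Since $g(x)=D\tau+\Delta$, we also have $\Prob_{f+g}(E^c)\le4\mathcal R_x(f+g)/\Delta^2$. The Kullback--Leibler divergence $\mathrm{KL}$ between $\Prob_{f+\bar g}$ and $\Prob_{f+g}$ is at most $nM\|g-\bar g\|_2^2/(2\sigma^2)\le MA_2/(2\sigma^2)$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $\Prob_{f+\bar g}(E)+\Prob_{f+g}(E^c)\ge\frac12e^{-\mathrm{KL}}$. Therefore
\begin{equation}\label{eq:two}
\mathcal R_x(f)+\mathcal R_x(f+g_x)\ge c_1\Delta^2,\qquad c_1=\tfrac18e^{-MA_2/(2\sigma^2)}.
\end{equation}

\emph{Integration.} Let $\theta$ be uniform on $\Theta$. This prior does not depend on $x$. The set $\Theta_x=\{\theta\in\Theta:\theta+\vartheta(x)\in\Theta\}$ has probability at least $2^{-m_0}$. Integrate \eqref{eq:two} with $f=f_\theta$ over $\Theta_x$. Since $f_\theta+g_x=f_{\theta+\vartheta(x)}$, translation invariance gives $2\E_\theta\mathcal R_x(f_\theta)\ge2^{-m_0}c_1\Delta^2$. Integrating over $x\in\mathcal X$ proves (b).

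For (c), take $\bar g=\min(g,0)$, $\Delta=\tau Q(\one)$ and $E=\{\hat f(x)>f(x)+\Delta/2\}$. Monotonicity gives $\Prob_{f+\bar g}(E)\le\Prob_f(E)$, and the rest is unchanged.
\end{proof}

\section{Proofs of Propositions \ref{prop:general} and \ref{prop:LP}}\label{app:general}

\subsection*{Proposition \ref{prop:general}}
The upper bound follows from Lemma~\ref{lem:kernel} with $\kappa=\kappa_D$ and Proposition~\ref{prop:transfer}.

For the lower bound, let $\kappa'$ be the largest cost $\kappa(S)$ below $\kappa_D$. Then $\Lambda(\kappa')>D$. By \eqref{eq:dual}, some fixed $Q\in\cQ$ has $Q(\one)>D$ and $|Q(\one_S)|\le1$ whenever $\kappa(S)<\kappa_D$. Put
\[
\rho=n^{-1/(2+\kappa_D)},\qquad N_l=\lceil\rho^{-1/s_l}\rceil,\qquad\tau=c_0\min_lN_l^{-s_l}\asymp\rho .
\]
By (Z3), $|g_x(u)|>\tau$ is possible only if $\kappa(S(u))\ge\kappa_D$. By (Z1), such $u$ form a set of measure at most $2^p\rho^{\kappa_D}$. Since $|g_x|\le C\tau$,
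\[
n\|(|g_x|-\tau)_+\|_2^2\le Cn\rho^{2+\kappa_D}=C .
\]
Lemma~\ref{lem:lower}(b) now gives $R_n(D)\ge c\rho^2$. \qed

\subsection*{Proposition \ref{prop:LP}}
(a) The constraints in \eqref{eq:primal} are $\sum_Sa_S=1$ and $\sum_{S\ni l}a_S=1$ for all $l$. The positive part $a^+$ of a feasible $a$ is feasible for $\mathcal B(\kappa)$. Thus $\sum|a_S|=2\sum a_S^+-1\ge2\mathcal B(\kappa)-1$.

Conversely, let $b$ attain $\mathcal B(\kappa)\ge1$. If $\sum_{S\ni l}b_S>1$, move the surplus from sets $S\ni l$ to the sets $S\setminus\{l\}$. This changes neither the total mass nor the other constraints, so we may assume equality for every $l$. Subtracting $\mathcal B(\kappa)-1$ from $b_\emptyset$ gives a feasible $a$ with $\sum|a_S|\le2\mathcal B(\kappa)-1$.

For equal smoothness and $\kappa=k/s$, summing the covering constraints gives $k\sum b_S\ge p$. Equal masses on the sets of size $k$ attain equality. Hence $\mathcal B(k/s)=p/k$.

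(b) Averaging $Q$ over permutations of the coordinates preserves the constraints and the objective of \eqref{eq:dual}. On $\{0,1\}^p$, the symmetric members of $\cQ$ are exactly the functions $P(z_1+\dots+z_p)$ with $\deg P\le q$. This proves the identity, and $P(y)=\mathcal C_q(2y/k-1)$ gives the lower bound.

For a feasible $P$, let $P^*=\max_{[0,k]}|P|$. Markov's inequality \cite{DL} gives $|P'|\le2q^2P^*/k$ on $[0,k]$. Every point of this interval is within $1/2$ of an integer in it, so $P^*\le1+q^2P^*/k$. The extremal growth property of Chebyshev polynomials gives $|P(p)|\le P^*\mathcal C_q(2p/k-1)$, and the upper bound follows. \qed

\section{Proofs of Propositions \ref{prop:main} and \ref{prop:mono}}\label{app:main}

\subsection*{Proposition \ref{prop:main}}
By Proposition~\ref{prop:LP}(a), and since $\Lambda(\kappa)=\infty$ for $\kappa<1/s$, we have $\kappa_D=k/s$ and $\Lambda(\kappa_D)=2p/k-1$. The first case is thus contained in Proposition~\ref{prop:general}. From now on let $s>2$ and $D=2p/k-1$.

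\emph{Upper bounds.} For $k<p$, combine Lemma~\ref{lem:critical} with Proposition~\ref{prop:transfer}. The value of $\rho^2$ in \eqref{eq:scales} is the stated rate. For $k=p$, put $\rho=n^{-2/(4+p)}$ and $W(u)=\prod_lU_{\sqrt\rho}(u_l)$. The components have bounded second derivatives, so the bias is at most $C\rho$. Also $\|W\|_1=1$ and $\|W\|_2^2=\|W\|_\infty=\rho^{-p/2}=n\rho^2$. Hence $W$ is $(1,\rho)$-admissible.

\emph{Lower bounds.} Let all $N_l=N$ and $0<\gamma\le1/p$. Take
\[
Q(z)=\frac{2(1+\gamma)}k\sum_lz_l-1,\qquad\tau=c_0N^{-s}.
\]
The coefficients of $Q$ are bounded by $4$, and $Q(\one)-D=2p\gamma/k$. Since $Q\ge-1$ on $[0,1]^p$,
\[
(|g_x(u)|-\tau)_+=\frac{2\tau}k\Big((1+\gamma)\sum_lz^x_l(u)-k\Big)_+ .
\]

Suppose first that $|S(u)|\le k$. Then this excess is at most $2\tau\gamma$. It is positive only if $\sum_lz^x_l(u)>k/(1+\gamma)\ge k-k\gamma$. This forces $|S(u)|=k$ and $z^x_l(u)>1-k\gamma$ for all $l\in S(u)$. By (Z2), such $u$ form a set of measure at most $C(\sqrt\gamma/N)^k$.

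The set where $|S(u)|>k$ is empty if $k=p$. Otherwise it has measure at most $CN^{-k-1}$ by (Z1), and the excess on it is at most $C\tau$. Altogether,
\begin{equation}\label{eq:excess}
n\|(|g_x|-\tau)_+\|_2^2\le CnN^{-2s-k}\big(\gamma^{2+k/2}+N^{-1}1\{k<p\}\big).
\end{equation}
For $k<p$, take $H$ and $\gamma$ from \eqref{eq:scales} and $N=\lceil1/H\rceil$. For $k=p$, take $N=1$ and $\gamma=n^{-2/(4+p)}$. In both cases $\gamma\le1/p$ for large $n$, and \eqref{eq:excess} is bounded. Lemma~\ref{lem:lower}(b) gives $R_n(D)\ge c\gamma^2N^{-2s}$, which matches the upper bounds. \qed

\subsection*{Proposition \ref{prop:mono}}
Let $\rho=n^{-s'/(2s'+p)}$ and $H=\rho^{1/s'}$. As above, the non-negative function $\prod_lU_H(u_l)$ is $(1,\rho)$-admissible. Proposition~\ref{prop:transfer} gives the upper bound for $\hat f_+$.

For the lower bound take $Q(z)=(1+\gamma)\sum_lz_l-p$ with $0<\gamma\le1/p$, all $N_l=N$ and $\tau=c_0N^{-s}$. On $[0,1]^p$ we have $Q\le Q(\one)=p\gamma$, and $Q(z)>0$ forces all $z_l>1-p\gamma$. By (Z2),
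\[
n\|(g_x)_+\|_2^2\le CnN^{-2s-p}\gamma^{2+p/2}.
\]
If $s\le2$, take $\gamma=1/p$ and $N=\lceil n^{1/(2s+p)}\rceil$. If $s>2$, take $N=1$ and $\gamma=n^{-2/(4+p)}$. The right side is bounded in both cases, and Lemma~\ref{lem:lower}(c) gives the lower bound $c\gamma^2N^{-2s}\asymp\rho^2$. \qed

\section{Proof of Proposition \ref{prop:near}}\label{app:near}

Let $\kappa_-<\kappa<\kappa_+$ be the costs $\kappa(S)$ nearest to $\kappa$ on either side. Then $\Lambda(\kappa_-)=\Lambda(\kappa)$.

\subsection*{Upper bound}
Fix $D>\Lambda(\kappa)$ and put $\rho=n^{-1/(2+\kappa_-)}$, so that $\rho/\eta$ is a negative power of $n$. Let $\|m-f\|_\infty\le\eta$ with $f\in\F$. Applied to the data from $m$, the estimator \eqref{eq:est} satisfies
\[
|\hat f_D(x)-f(x)|\le D\eta+\Xi_x,\qquad\Xi_x=B_x(\hat w(x))+\sigma\Big|\sum_i\hat w_i(x)\xi_i\Big| .
\]
Given the design, the last sum is Gaussian. Lemma~\ref{lem:kernel} and Proposition~\ref{prop:transfer} therefore give $\E\,\Xi_x^t\le C_t\rho^t$ for all $t\ge2$. Over the $n^p$ points of the grid of mesh $1/n$,
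\[
\E\max_x\Xi_x\le C_t'n^{p/t}\rho=o(\eta)
\]
when $t$ is fixed large enough.

Define $\hat m(x)$ as the value of $\hat f_D$ at the grid point obtained by rounding $x$ down. By (A3) all $s_l>1/2$, so rounding changes $f$ by at most $Cn^{-1/2}=o(\eta)$. Hence $\E\|\hat m-m\|_\infty\le(D+1)\eta+o(\eta)$, uniformly over $\F_\eta$. Letting $n\to\infty$ and then $D\downarrow\Lambda(\kappa)$ gives the upper bound.

\subsection*{Lower bound}
Let $Q$ attain \eqref{eq:dual}. Let $P$ be the multilinear polynomial in $p$ variables with
\[
P(\one_S)=\begin{cases}0&\text{if }\kappa(S)\le\kappa,\\ Q(\one_S)+1&\text{if }\kappa(S)>\kappa.\end{cases}
\]
Then $|P-Q|\le1$ on $\{0,1\}^p$, and hence on $[0,1]^p$. Since $\kappa([p])>\kappa$, we have $P(\one)=\Lambda(\kappa)+1$.

Take $N_l=\lfloor(c_0/\eta)^{1/s_l}\rfloor$, which is positive for large $n$. Fix $x\in\mathcal X$ and put $m=\eta P(z^x)$. By Lemma~\ref{lem:lower}(a), $\eta Q(z^x)\in\F$. The class $\F$ is symmetric, so both $m$ and $-m$ belong to $\F_\eta$. By (Z3), $m(u)=0$ unless $\kappa(S(u))\ge\kappa_+$. By (Z1),
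\[
n\|m\|_2^2\le Cn\eta^{2+\kappa_+}=C\eta^{\kappa_+-\kappa}\longrightarrow0 .
\]
By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between $\Prob_m$ and $\Prob_{-m}$ tends to zero. Every estimator satisfies $|\hat m(x)-m(x)|+|\hat m(x)+m(x)|\ge2m(x)$, and therefore
\[
\E_m|\hat m(x)-m(x)|+\E_{-m}|\hat m(x)+m(x)|\ge2m(x)(1-\mathrm{TV}).
\]
Since $m(x)=(\Lambda(\kappa)+1)\eta$, this gives the lower bound.

For the additive class, take $\kappa=d/s$. Proposition~\ref{prop:LP}(a) gives $1+\Lambda(\kappa)=2p/\lfloor d\rfloor$. \qed

\end{document}
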